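# THE SLOWDOWN LEFT BY LARGE MULTIPLIERS: SHARP BOUNDS FOR DOWNHILL METHODS IN EQUALITY CONSTRAINED OPTIMIZATION

Claude

*Autonomous unpublished manuscript*

**Abstract**

A large penalty parameter keeps the steps short long after the iterates have left the region that made it large. Filters, funnels, bi-object strategies and nonmonotone penalty parameters are meant to avoid this. We determine how much of the delay is unavoidable, whatever the acceptance strategy and however much it remembers. We consider deterministic methods that keep their steps and constraint violation bounded, do not step uphill along the constraints, and have some finite worst-case evaluation bound on uniformly regular problems. Suppose that multipliers of order $\kappa$ may occur. If such a method uses linearized steps with at most $q$ second order corrections, it can be made to spend $\Omega(\epsilon^{-1}\kappa^{1/2^{q+1}})$ consecutive evaluations where the problem is well scaled and the KKT error is at least $\epsilon$. For arbitrary downhill steps the bound is $\Omega(\epsilon^{-1}\log\log\kappa)$. Two variables and one constraint suffice. A new algorithm, which knows neither $\kappa$ nor $\epsilon$, shows that the dependence on $\kappa$ is sharp in each case.

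*Mathematics subject classification:* 90C30, 90C55, 90C60, 65K05

*Key words:* Equality constrained optimization; Penalty parameter; Penalty-free method; Lower complexity bound.

## 1. Introduction

Since the work of Han [11], global convergence in nonlinear programming has usually been secured by a penalty parameter that never decreases. The drawback can be seen from the problem

$$\min\ -x_2\qquad \text{s.t.}\quad \tfrac12(x_1^2+x_2^2-1)=0. \tag{1.1}$$

At $(1,0)^T$ the multiplier estimate is zero. A tangential step of length $t$ reduces the objective by $t$ and creates the violation $t^2/2$. The merit function $f+\sigma|c|$ therefore accepts it only if $t<2/\sigma$. If $\sigma$ was made large somewhere else, the method crawls here for no local reason.

Many remedies have been proposed. Powell [15] let the penalty parameter decrease, and Chamberlain [5] showed that this rule can cycle. Convergent nonmonotone updates appear in [1, 9]. Filter methods [8] and funnel methods [10, 12] use no penalty parameter. Kou, Chen, Dai and Han [13] take an intermediate course. They recompute the penalty parameter from the current iterate and leave acceptance to a bi-object strategy. Their method still carries a nonincreasing bound on the violation, and a bound $|c|\le w$ restricts the step in (1.1) to $t\le\sqrt{2w}$.

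This raises the question of whether any convergent method can move at a speed that depends only on the part of the problem around it. Without constraints, steepest descent with Armijo backtracking does so. We show that one nonlinear equality constraint makes it impossible for a broad class of methods, and we find the exact order of the loss.

Let $\kappa$ bound the gradient of the objective, and hence the order of the multipliers. Let $W(\kappa,\epsilon)$ be the largest number of consecutive evaluations that a method can spend at well scaled iterates with KKT error at least $\epsilon$. Our lower bounds concern deterministic *downhill* methods. These have bounded steps and violation, and the tangential parts of their steps are not ascent directions. Their acceptance tests and their memory are otherwise arbitrary. If such a method has any finite worst-case evaluation bound, then the lower bounds below hold for small $\epsilon$ and large $\kappa$.

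| Trial steps | Lower bound on $W$ (Theorems 4.1, 4.2) | Algorithm 2.1 (Theorem 3.2) |
|---|---|---|
| linearized | $\epsilon^{-1}\sqrt\kappa$ | $\epsilon^{-2}+\epsilon^{-1}\sqrt\kappa$ |
| linearized, with $q$ corrections | $\epsilon^{-1}\kappa^{1/2^{q+1}}$ | $(q+1)(\epsilon^{-2}+\epsilon^{-1}\kappa^{1/2^{q+1}})$ |
| arbitrary downhill | $\epsilon^{-1}\log\log\kappa$ | $\epsilon^{-2}\log\log\kappa$ |

Thus, with linearized downhill steps, no filter, funnel or penalty update can reduce the delay below order $\sqrt\kappa$. Each Newton correction halves the exponent, but the delay cannot be removed.

The closest earlier negative result known to us is [5], which concerns particular algorithms. Complexity analyses such as [7] are expressed in global constants, and do not ask how a hard region affects the work in an easy one. Our lower bounds use a resisting oracle, in the tradition of [3, 4, 14]. Theorem 4.2 also uses the classical observation that root finding has a bounded order of convergence [2]. The algorithm combines Newton restoration [16] with a nonmonotone reference value similar to that of [17].

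Section 2 defines the class of methods and states the algorithm. Its convergence and the upper bounds are proved in Section 3, and the lower bounds in Section 4. Section 5 gives two applications.

## 2. The Algorithm

We study the problem

$$\min\ f(x)\qquad\text{s.t.}\quad c(x)=0, \tag{2.1}$$

with smooth $f:R^n\to R$ and $c:R^n\to R^m$. Write $g=\nabla f$ and $A=\nabla c\in R^{n\times m}$. Where $A$ has full column rank, put

$$\lambda=(A^TA)^{-1}A^Tg,\qquad p=-(g-A\lambda),\qquad \nu=-A(A^TA)^{-1}c .$$

The KKT error is $Res=\max\{\|p\|,\|c\|\}$. A subscript $k$ denotes evaluation at the iterate $x_k$.

Fix a constant $L\ge L_0$, where $L_0\ge16$ is an absolute constant chosen in Section 4. For $\kappa\ge L$, let $\mathcal P(\kappa)$ be the set of problems and starting points that satisfy the following.

**Assumption A**

A1. $c(x_0)=0$, $\|A\|\le L$, and $A$ is $L$-Lipschitz.

A2. The smallest singular value of $A(x)$ is at least $1/L$ whenever $\|c(x)\|\le1$.

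A3. $|f|\le1$, $\|\nabla f\|\le\kappa$ and $\|\nabla^2f\|\le\kappa^2$.

A point is *easy* if $\|\nabla f\|\le L$ and $\|\nabla^2f\|\le L$ on the unit ball around it.

An *evaluation* returns $f$, $c$ and all their derivatives at one point. A *method* is a deterministic rule which, from all evaluations so far, decides whether the last trial point becomes the new iterate and chooses the next trial point. A method that stops is regarded as evaluating its last iterate forever.

A method is *reliable* on $\mathcal P(\kappa)$ if for every $\delta>0$ there is a number $\ell$ such that, on every problem in $\mathcal P(\kappa)$, one of the first $\ell$ evaluated points has $Res<\delta$. The number $\ell$ may depend on the dimensions.

The *waiting time* $W(\kappa,\epsilon)$ is the supremum over $\mathcal P(\kappa)$ of the number of consecutive evaluations during which the current iterate is easy and has $Res\ge\epsilon$.

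We call a method *downhill* if it satisfies two conditions.

**M1.** Every trial point is within distance 1 of the current iterate $x_k$, and $\|c_k\|\le1$.

**M2.** Every trial point is either $x_k+d$ with $p_k^Td\ge0$, or the Newton correction $y+\nu(y)$ of the trial point $y$ just rejected.

A downhill method is *linearized with $q$ corrections* if it also satisfies the following.

**M3.** Every trial point is either a basic point $y_0=x_k+d$ with

$$p_k^Td\ge0,\qquad c_k+A_k^Td=\theta c_k\quad\text{for some }\theta\in[0,1], \tag{2.2}$$

or one of at most $q$ successive corrections $y_1,\dots,y_q$ of the last basic point. The method uses one of these two formulas throughout:

$$y_{i+1}=y_i+\nu(y_i), \tag{2.3}$$

$$y_{i+1}=y_i-A_k(A_k^TA_k)^{-1}c(y_i). \tag{2.4}$$

We write $\rho=2^{q+1}$.

The idea of our algorithm is to save part of the decrease achieved at easy points. The savings $G$ pay for the penalized violation $\sigma\|c\|$ of later steps, so the steps can grow although $\sigma$ is never reduced. Let

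$$a=\frac1{6L^3},\qquad M=2L^2,\qquad \Phi=f+M\|c\| .$$

**Algorithm 2.1.**

*Initialization.* Choose an integer $q\ge0$. Set $\sigma=M$, $R=f(x_0)$ and $k=0$.

*Step 1.* If $Res(x_k)=0$, stop. Set $G=R-\Phi(x_k)$. Let $\tau$ be the largest number in $[0,\min\{1,\|p_k\|\}]$ with

$$\sigma\tau^\rho\le G+\tau\|p_k\|. \tag{2.5}$$

Set $t=a\tau$ and $y_0=x_k+\nu_k+t\,p_k/\|p_k\|$, omitting the last term if $p_k=0$. Compute $y=y_q$ by (2.3). Go to Step 4 if

$$f(y)+\sigma\|c(y)\|\le R-pred,\qquad pred=\tfrac14(t\|p_k\|+\|c_k\|). \tag{2.6}$$

*Step 2.* Set $t=a\min\{1,\|p_k\|/\sigma^2\}$, and let $y$ be the point $y_0$ for this $t$. If (2.6) holds, go to Step 4.

*Step 3.* Set $R:=R+\sigma\|c_k\|$ and then $\sigma:=2\sigma$. Go to Step 1.

*Step 4.* Set $x_{k+1}=y$, $R:=R-pred$ and $k:=k+1$. Go to Step 1.

In the *adaptive* version, Step 1 uses $q=\lceil\log_2\log_2\sigma\rceil$.

**Remark 2.1.** The lower bounds use M1–M3 only on runs in which all derivatives of order two and higher vanish at the evaluated points. This is why methods with exact Hessians are covered; see Example 5.1.

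**Remark 2.2.** The number 1 in M1 is a normalization. Other bounds reduce to it by rescaling $x$ and $c$ with a common factor, which changes only the constants in the results.

## 3. Well Definedness and Global Convergence

Assumption A holds throughout this section. The updates preserve the inequality

$$R\ge f_k+\sigma\|c_k\|,\qquad\text{that is,}\qquad G\ge(\sigma-M)\|c_k\|\ge0. \tag{3.1}$$

**Lemma 3.1.** *All points generated by Algorithm 2.1 satisfy $\|c\|\le a$, and M1 holds. Moreover,*

$$\|c(y_0)\|\le\tfrac14\|c_k\|+\tfrac L2t^2,\qquad \|c(y_{i+1})\|\le\tfrac{L^3}2\|c(y_i)\|^2\le\tfrac14\|c(y_i)\|, \tag{3.2}$$

*and in Step 1,*

$$\|c(y_q)\|\le\tfrac12\|c_k\|+La^2\tau^\rho. \tag{3.3}$$

*Proof.* Assume inductively that $\|c_k\|\le a$. By A2, $\|\nu\|\le L\|c\|$. Each step satisfies the linearized constraints, so the new violation is at most $L/2$ times its squared length. Since $\nu_k\perp p_k$ and $t\le a$, this gives (3.2) and $\|c(y_i)\|\le a$. It also gives $\|y_i-x_k\|\le a+La+\frac43La<1$.

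By (3.2), $\|c(y_0)\|\le\max\{\frac12\|c_k\|,La^2\tau^2\}$. If the first term is the larger, (3.3) is immediate. Otherwise

$$\|c(y_q)\|\le La^2(L^4a^2/2)^{2^q-1}\tau^\rho\le La^2\tau^\rho.\qquad\square$$

The algorithm is therefore well defined and downhill. For fixed $q$ it satisfies M3.

**Theorem 3.1.** *In both versions of Algorithm 2.1, $\sigma\le4L\kappa$ throughout. Either the algorithm stops at a KKT point or $Res(x_k)\to0$. It is reliable on $\mathcal P(\kappa)$ for every $\kappa\ge L$.*

*Proof.* In Step 2, A3 and (3.2) give

$$f(y)+\sigma\|c(y)\|\le f_k-t\|p_k\|+\tfrac12(\kappa^2+\sigma L)t^2+(L\kappa+\tfrac14\sigma)\|c_k\|.$$

Suppose that $\sigma\ge2L\kappa$. Since $t\le\|p_k\|/\sigma^2$, the right side is at most $f_k+\sigma\|c_k\|-pred$, and (3.1) implies (2.6). Hence Step 3 is performed $O(\log\kappa)$ times, and $\sigma\le4L\kappa$.

The total increase of $R$ is at most $4L\kappa a\le\kappa$. Since $R\ge-1$, the accepted values of $pred$ sum to at most $2+\kappa$. The number $\min\{1,\|p_k\|/\sigma\}$ is admissible in (2.5), so every accepted step has $t\ge a\min\{1,\|p_k\|/\sigma^2\}$. Consequently $pred\ge a\delta^2/(4\sigma^2)$ whenever $Res(x_k)\ge\delta$ and $\delta\le1$. This bounds the number of such iterates uniformly on $\mathcal P(\kappa)$. $\square$

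**Lemma 3.2.** *If $x_k$ is easy, the first pass through Step 1 is successful, and*

$$\Phi(x_{k+1})\le\Phi(x_k)-\tfrac34t\|p_k\|-\tfrac12\|c_k\|,\qquad G_{k+1}\ge G_k+\tfrac12t\|p_k\|. \tag{3.4}$$

*Proof.* We have $f(y_0)\le f_k-t\|p_k\|+\frac L2t^2+L^2\|c_k\|$. Add $M$ times the first inequality in (3.2), and use $\frac12(1+M)Lt\le\frac14\|p_k\|$. This gives the first inequality in (3.4) with $y_0$ in place of $x_{k+1}$.

A correction increases $f$ by at most $L^2\|c(y_i)\|$ and reduces $M\|c\|$ by at least $\frac32L^2\|c(y_i)\|$. So the same inequality holds for $y_q$, and

$$R-pred-\Phi(y_q)\ge G_k+\tfrac12t\|p_k\|.$$

On the other hand, (3.3), (3.1) and (2.5) yield

$$(\sigma-M)\|c(y_q)\|\le\tfrac12G_k+La^2(G_k+\tau\|p_k\|)\le G_k+\tfrac12t\|p_k\|.$$

These two estimates prove (2.6) and the rest of (3.4). $\square$

**Theorem 3.2.** *Let $0<\epsilon\le1$. There is a constant $C$, depending only on $L$, such that Algorithm 2.1 satisfies*

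$$W(\kappa,\epsilon)\le C(q+1)\big(\epsilon^{-2}+\epsilon^{-1}\kappa^{1/\rho}\big).$$

*The adaptive version satisfies $W(\kappa,\epsilon)\le C\epsilon^{-2}\log\log\kappa$.*

*Proof.* Consider consecutive easy iterates with $Res\ge\epsilon$. By Lemma 3.2, $\sigma$ is constant along them and each costs $q+1$ evaluations. Let $D_k$ be the sum of $t\|p_j\|$ over those preceding $x_k$. Since $\Phi$ varies by less than 3, (3.4) gives

$$D_k\le4,\qquad \sum\|c_k\|\le6,\qquad G_k\ge D_k/2.$$

At most $6/\epsilon$ of the iterates have $\|c_k\|\ge\epsilon$. The others have $\|p_k\|\ge\epsilon$, and at most $4/(a\epsilon^2)$ of those have $\tau=\min\{1,\|p_k\|\}$.

For the remaining iterates (2.5) is an equality, so $\sigma\tau^\rho\ge D_{k+1}/2$. By concavity,

$$D_{k+1}^{1-1/\rho}-D_k^{1-1/\rho}\ge\tfrac12D_{k+1}^{-1/\rho}\,a\tau\|p_k\|\ge\frac{a\epsilon}{2(2\sigma)^{1/\rho}}.$$

Their number is thus at most $8(2\sigma)^{1/\rho}/(a\epsilon)$. Now use $\sigma\le4L\kappa$. In the adaptive version, $(2\sigma)^{1/\rho}\le2$ and $q=O(\log\log\kappa)$. $\square$

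## 4. Lower Bounds

In this section $n=2$, $m=1$, $0<\epsilon\le10^{-3}$ and $\eta=L_0/\kappa$. Constants in $O(\cdot)$ are absolute. We fix a smooth even function $S:R\to[0,1]$ that equals 1 on $[-\frac12,\frac12]$ and vanishes outside $(-1,1)$.

We build the problem while the method runs. The objective decreases steadily along the feasible curve. When the method moves far enough past all the points it has evaluated in the band $|c|<\eta$, we raise the objective on that band, starting just behind the iterate. No earlier answer changes, and the method cannot return to the KKT points so created. This can be repeated forever with $f$ bounded, unless the method slows down.

During the construction, all derivatives of order two and higher are reported as zero. This is justified in the proof of Lemma 4.3.

Divide the half-line $s\ge0$ into *blocks* of length 20. When one block is discussed, $s$ is measured from its left end. Let $\omega$ be a smooth function with $|\omega|\le\omega_0=10^{-3}$. We require that it vanish for $s\le0$ and on the part $[0,4]$ of each block, and have integral zero over each block.

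Let $\gamma$ be a plane curve with unit tangent $T=\gamma'$ and unit normal $N$ such that $N'=\omega T$. Put

$$X(s,u)=\gamma(s)+uN(s),\qquad |u|<6.$$

This map is injective. Indeed, $T$ stays within the angle $0.02$ of a fixed direction, so $X(s,u)=X(s',u')=x$ implies $|s-s'|\le13$. The function $\|x-\gamma(\cdot)\|^2$ is strictly convex between $s$ and $s'$ and is stationary at both, so $s=s'$.

Thus $(s,u)$ are smooth coordinates on a strip, with

$$\nabla s=\frac{T}{1+\omega u},\qquad \nabla u=N,\qquad \nabla^2u=\frac{\omega\,TT^T}{1+\omega u}.$$

A step of length at most 1 from a point with $|u|\le1$ changes $s$ by less than $1.1$.

**Lemma 4.1.** *Let $x=X(s,u)$ with $|u|\le1$. Let $d=tT(s)+vN(s)$ with $t\ge0$ and $\|d\|\le1$, and write $x+d=X(s',u')$. Then*

$$0.99t\le s'-s\le1.01t.$$

*If $\omega\ge0$ on $[s,s']$, then $u'\ge u+v$. If $\omega=\omega_0$ there, then $u'\ge u+v+\omega_0t^2/3$.*

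*Proof.* Let $\mu$ be the largest change of $s$ along the segment. On the segment, $|d^TT-t|\le\omega_0\mu$ and $|\omega u|\le0.002$. Hence $\mu\le(t+\omega_0\mu)/0.998$, which gives $\mu\le t/0.997$ and $d^TT\ge0.998t$. The claims follow by integrating the formulas for $\nabla s$ and $\nabla^2u$. $\square$

For $|u|\le4$, the problem has the form

$$c=\varphi(u)+\psi(s,u),\qquad f=-2\epsilon\Big(s-H_0(s)-\big(H_1(s)-H_0(s)\big)S(c/\eta)\Big). \tag{4.1}$$

Here $\varphi$ is smooth and odd, with $1\le\varphi'\le5$ and $|\varphi''|\le1$. The smooth function $\psi$ vanishes unless $|u|<1$ and $s$ lies in the part $(5,13)$ of a block. Its first and second partial derivatives are at most $0.1$ in absolute value. The functions $H_0$ and $H_1$ are smooth staircases, initially zero.

The starting point is $X(2,0)$. By M1, iterates have $|u|\le1$ and trial points have $|u|\le2$.

**Lemma 4.2.** *Suppose that $\partial_sc=0$ and $\partial_sf<0$ for $\bar s\le s\le\bar s+2.2$. Once an iterate of a downhill method has $s\ge\bar s$, so has every later trial point.*

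*Proof.* For an iterate with $s\ge\bar s+1.1$, this follows from M1. For an iterate with $s\in[\bar s,\bar s+1.1]$, the vector $p_k$ is a positive multiple of $T$. By Lemma 4.1, a step with $p_k^Td\ge0$ does not decrease $s$. The resulting points have $s\le\bar s+2.2$, where $\nabla c$ is parallel to $N$. Newton corrections therefore leave $s$ unchanged. $\square$

A block is *opened* when an iterate first has $s\ge2$ in it. At that time no point with $s\ge4$ has been evaluated, so $\omega$ and $\psi$ are still free in the block.

A *test of length $K$* is a rule for choosing them after the opening, consistently with all answers, while $H_0$ and $H_1$ are held constant. The test may last forever. If it ends, all points evaluated so far must have $s<11$, and one of two outcomes must hold.

* *Slow outcome.* At least $K$ evaluations were made during the test.
* *Gap outcome.* There is an open interval $I\subset(4,11)$ of length at least $\eta$ with three properties. The current iterate has $s\ge\sup I$. Every evaluated point with $s>\inf I$ has $|c|\ge\eta$. Finally, $\partial_sc=0$ on $[\sup I,\sup I+2.2]$.

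We say that a method *fails* on $\mathcal P(\kappa)$ if there is $\delta>0$ with the following property.

**(F)** For every $\ell$ there is a problem in $\mathcal P(\kappa)$ on which the first $\ell$ evaluated points all have $Res\ge\delta$. If the method uses only function values and first derivatives, one problem serves for all $\ell$.

A method that fails is not reliable.

**Lemma 4.3.** *The constant $L_0$ can be chosen so that the following holds. If a test of length $K$ is available in every block against a downhill method, then the method fails on $\mathcal P(\kappa)$ or $W(\kappa,\epsilon)\ge K/(200\epsilon)$.*

*Proof.* Let $J=\lfloor1/(100\epsilon)\rfloor$. Run the test in each block as it is opened, and stop if $J$ consecutive blocks have the slow outcome.

After a slow outcome, keep $H_0$ and $H_1$ constant on the block. After a gap outcome, raise both to the value that the global coordinate $s$ has at the left end of the block. The function $H_1$ rises on $I$, and $H_0$ rises on $[14,15]$. We use rescaled copies of one fixed smooth step.

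This changes no earlier answer. No point with $s\ge14$ has been evaluated, and $S(c/\eta)$ vanishes together with its derivatives at the evaluated points with $s>\inf I$. Moreover, Lemma 4.2 with $\bar s=\sup I$ shows that no later trial point has $s\in I$.

(1) *The problem belongs to $\mathcal P(\kappa)$.* Continue $c$ beyond $|u|=4$ as a nondecreasing function of $u$, and make it constant on each side of the strip $|u|<5$. Multiply $f$ by cutoff functions that fall to zero on $4\le|u|\le5$ and on $-1\le s\le0$. If some block is never opened, cut $f$ off also on the part $[4,5]$ of the first such block. None of this affects an evaluated point.

The stopping rule gives $|f|\le40\epsilon(J+2)<\frac12$, and each rise of $2\epsilon H_i$ is at most $\frac12$. Since $|I|\ge\eta$, we obtain $\nabla f=O(\eta^{-1})$ and $\nabla^2f=O(\eta^{-2})$. The first two derivatives of $c$ are $O(1)$, and $\|\nabla c\|\ge0.9$ where $|c|\le2$. Assumption A follows if $L_0$ is large enough.

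(2) *The reported higher derivatives can be made correct.* Given finitely many evaluated points $y$, replace each $\phi\in\{f,c\}$ by

$$\phi(x)+\sum_yS\big(\|x-y\|/r\big)\Big(\phi(y)+\nabla\phi(y)^T(x-y)-\phi(x)\Big),$$

where $r$ is so small that the supports are disjoint. The new function is affine near each $y$, with the same value and gradient there. It tends to $\phi$ in $C^1$ as $r\to0$. By Taylor's theorem, the Hessian bound on each modified ball grows by at most an absolute factor, which we absorb in $L_0$.

Every finite part of the constructed run is therefore a true run on a problem in $\mathcal P(\kappa)$. For a method that uses no higher derivatives, this modification is unnecessary.

(3) *If the construction never stops, the method fails.* Consider an evaluated point with $|c|<\eta/2$. It lies in no gap interval, so $\nabla f=-2\epsilon\nabla s$ there. As $\partial_uc\ge0.9$ and $|\partial_sc|\le0.1$, this implies $\|p\|\ge\epsilon$. Hence (F) holds with $\delta=\min\{\epsilon,\eta/2\}$.

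(4) *If it stops, the waiting time is large.* On the last $J$ blocks, $H_0=H_1$ is constant and $f=-2\epsilon s+\text{const}$. Apply Lemma 4.2 with $\bar s=2$ in the first of these blocks. From its opening until the stop, the unit balls around the iterates lie in the interior of the union of the $J$ blocks. These iterates are therefore easy, also after the modification in (2), and have $\|p\|\ge\epsilon$. At least $JK\ge K/(200\epsilon)$ evaluations are made in this period. $\square$

**Theorem 4.1.** *There is an absolute constant $C_0>0$ with the following property. Let $\kappa\ge L$ and $0<\epsilon\le10^{-3}$. Every downhill method that is linearized with $q$ corrections either fails on $\mathcal P(\kappa)$ or satisfies*

$$W(\kappa,\epsilon)\ge C_0\,\epsilon^{-1}\kappa^{1/2^{q+1}}.$$

*Proof.* Take $\psi=0$. If the method uses (2.4), take $\varphi(u)=u$. If it uses (2.3), take $\varphi'(0)=1$, with $0\le\varphi''\le1$ on $[0,4]$ and $\varphi''=1$ on $[\eta/2,4]$.

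Fix a smooth function $\bar\omega$ supported in $[4,20]$ and odd about $s=12$. We require $0\le\bar\omega\le\omega_0$ on $[4,12]$ and $\bar\omega=\omega_0$ on $[5,11]$. When the block is opened, set $\omega=\bar\omega$ if the current iterate has $u\ge0$, and $\omega=-\bar\omega$ otherwise. By symmetry we treat the first case. Let

$$h=2\eta^{1/\rho}/\omega_0\ge\eta .$$

We claim the following for an iterate $X(s,u)$ with $2\le s\le9$ and $u\ge0$. All its trial points $X(s',u')$ have $s'\ge s$ and $u'\ge0$. If also $s\ge5$, then these trial points satisfy

$$|c|<\eta\quad\Longrightarrow\quad s'<s+h. \tag{4.2}$$

Write the basic step as $tT+vN$, and let $u_i$ be the second coordinate of $y_i$. By (2.2) and the convexity of $\varphi$ on $[0,4]$, we have $t\ge0$ and $v\ge-\varphi(u)/\varphi'(u)\ge-u$. Lemma 4.1 gives $u_0\ge0$, and $u_0\ge\omega_0t^2/3$ if $s\ge5$.

A correction (2.3) leaves the first coordinate unchanged and gives

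$$u_{i+1}=u_i-\frac{\varphi(u_i)}{\varphi'(u_i)}=\frac1{\varphi'(u_i)}\int_0^{u_i}w\,\varphi''(w)\,dw\ge0.$$

Since $\varphi'\le3$ on $[0,2]$, we have $u_{i+1}\ge u_i^2/8$ whenever $u_i\ge\eta$.

A correction (2.4) is $y_{i+1}=y_i-u_iN(s)$. It leaves $t$ unchanged, so Lemma 4.1 applies to every point of the segment $[y_i,y_{i+1}]$. The coordinate $u$ is convex on this segment. Hence

$$u_{i+1}\ge u_i(1-\cos\vartheta_i)\ge0,$$

where $\vartheta_i$ is the angle between the normals at $y_i$ and at the iterate. If $s\ge5$, then $0.99\,\omega_0t\le\vartheta_i\le1.01\,\omega_0t$, and so $u_{i+1}\ge u_i\,\omega_0^2t^2/3$.

Now suppose that $s\ge5$ and $(\omega_0^2t^2/3)^{2^q}\ge\eta$. For $i\le q$, induction gives $u_i\ge8(\omega_0t^2/24)^{2^i}\ge\eta$ under (2.3), and $u_i\ge(\omega_0^2t^2/3)^{i+1}\ge\eta$ under (2.4). Since $c\ge u$, a trial point with $|c|<\eta$ must have $t<\sqrt3\,\eta^{1/\rho}/\omega_0$. Together with $0\le s'-s\le1.01t$, this proves the claim.

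End the test when one of the following first occurs, giving priority to (i).

(i) A step is accepted from some $s_k\in[7,9]$ to $s_{k+1}\ge s_k+2h$. Put $I=(s_k+h,s_k+2h)$. Every evaluated point with $s>\inf I$ came from an iterate with $5\le s\le s_k$. By (4.2) it has $|c|\ge\eta$. This is a gap outcome.

(ii) An iterate has $s>9$. The first iterate with $s\ge7$ had $s<8.1$, and every later step advanced by less than $2h$. So at least $0.45/h$ such steps were accepted. This is a slow outcome with $K=0.45/h$.

Since $h\le2000\sqrt{L_0}\,\kappa^{-1/\rho}$, Lemma 4.3 completes the proof. $\square$

**Remark 4.1.** For $q=0$ the proof shows more. Unless the method fails, on some problem it accepts $\Omega(\sqrt\kappa)$ consecutive steps whose tangential parts have length $O(\kappa^{-1/2})$. All of them start from easy iterates with $\|p_k\|\ge\epsilon$.

**Theorem 4.2.** *There are absolute constants $C_1>0$ and $\kappa_1$ with the following property. Let $\kappa\ge\max\{L,\kappa_1\}$ and $0<\epsilon\le10^{-3}$. Every downhill method either fails on $\mathcal P(\kappa)$ or satisfies*

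$$W(\kappa,\epsilon)\ge C_1\,\epsilon^{-1}\log\log\kappa.$$

*Proof.* Take $\omega=0$ and $\varphi(u)=u$. Put

$$K=\lfloor\log_6\log_2(1/\eta)\rfloor,\qquad \eta_0=2^{-K},\qquad \eta_i=\eta_{i-1}^3.$$

Then $\eta_K=2^{-K3^K}\ge2^{-6^K}\ge\eta$.

In each block we use $\psi=\chi(s)b(u)$. The function $\chi$ rises smoothly from 0 to 1 on an interval $I$, and returns to 0 on $[12,13]$. Initially $I=(5,6)$ and $b=0$. The $i$-th trial point $X(s,u)$ after the opening is treated as follows.

1. If $s\in I$, replace $I$ by a longest component of $I\setminus\{s\}$.
2. If now $s\le\inf I$, answer with $\chi=0$.
3. If $s\ge\sup I$, answer with $\chi=1$. Before answering, if $|u+b(u)|<\eta_i$, add to $b$ the function
$$w\mapsto\pm\eta_i\,S\big(4(w-u)/\eta_{i-1}\big),$$
with the sign chosen so that $|u+b(u)|\ge\eta_i$ afterwards.

End the test when a point with $s\ge\sup I$ is accepted, or after $K$ evaluations. All points evaluated during the test have $s<7.1$.

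At all times $|I|\ge\eta_0$, and

$$b=O(\eta_0^3),\qquad b'=O(\eta_0^2),\qquad b''=O(\eta_0).$$

The first and second derivatives of $\psi$ are thus $O(\eta_0)$. They are at most $0.1$, and $|b'|\le1$, if $\kappa_1$ is large enough.

We check that the answers are consistent. Shrinking $I$ keeps each earlier point on the same side of it. Earlier points on the right have $|c|\ge\eta_{i-1}$. When a term is added to $b$, their second coordinates therefore differ from $u$ by at least $(\eta_{i-1}-\eta_i)/2\ge\eta_{i-1}/4$. The added term and its derivatives vanish there.

If a point on the right of $I$ is accepted, all evaluated points on the right have $|c|\ge\eta_K\ge\eta$. This is a gap outcome. Otherwise $K$ evaluations were made, which is a slow outcome. Apply Lemma 4.3. $\square$

## 5. Examples

**Example 5.1.** Consider the bi-object method of [13] with exact Hessians, least squares multipliers and least norm solutions of its two subproblems. Let $m=1$ and suppose that the Hessians vanish at $x_k$. The first subproblem then minimizes $-p_k^Td+\frac\sigma2(c_k+A_k^Td)^2$ over a ball. If $p_k\ne0$, its solution is

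$$d=\frac{p_k}\mu-\frac{\sigma c_k}{\mu+\sigma\|A_k\|^2}A_k$$

for some $\mu>0$, and it satisfies (2.2). If $p_k=0$, and also for the second subproblem, the solution is $\alpha\nu_k$ with $\alpha\in[0,1]$. The radius and the violation are bounded.

By Remarks 2.1 and 2.2, Theorem 4.1 applies with $q=0$. Although the method resets its penalty parameter at every iteration, it either is not reliable or has waiting time $\Omega(\epsilon^{-1}\sqrt\kappa)$.

The same conclusion holds for line search SQP, with any filter or funnel, if M1 holds and the model Hessian is a positive multiple of the identity. It also holds for composite-step methods whose steps satisfy M1 and (2.2).

**Example 5.2.** Theorem 4.1 limits how fast a penalty parameter may decrease. Consider the SQP direction $d_k=p_k+\nu_k$. Let $\alpha_k$ be the first number in $1,\frac12,\frac14,\dots$ for which $y=x_k+\alpha d_k$ satisfies $\|y-x_k\|\le1$, $\|c(y)\|\le1$ and

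$$f(y)+\sigma_k\|c(y)\|\le f_k+\sigma_k\|c_k\|-\tfrac\alpha2(\|p_k\|^2+\|c_k\|).$$

Only points within distance 1 are evaluated. Let $\sigma_{-1}=1$, and let $\sigma_k$ be computed from function values and first derivatives by any deterministic rule with

$$\|\lambda_k\|+1\le\sigma_k\le\max\big\{D(\|\lambda_k\|+1),\ \sigma_{k-1}-\sigma_{k-1}^\beta\big\}, \tag{5.1}$$

where $D\ge1$ and $\frac12<\beta<1$.

**Corollary 5.1.** *For every such rule there is a smooth problem, with two variables and one constraint, that satisfies Assumption A for some $\kappa$ and on which $\inf_kRes(x_k)>0$.*

*Proof.* On $\mathcal P(\kappa)$ we have $\sigma_k\le D(L\kappa+1)$. At easy iterates $\|\lambda_k\|\le L^2$. Along consecutive easy iterates, (5.1) therefore reduces $\sigma_k^{1-\beta}$ by at least $1-\beta$ per iteration, until $\sigma_k\le D(L^2+1)$. This takes $O(\kappa^{1-\beta})=o(\sqrt\kappa)$ iterations.

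At an easy iterate with $\sigma_k\le D(L^2+1)$, use Taylor's theorem and $\|d_k\|^2\le L^2(\|p_k\|^2+\|c_k\|)$. They show that the three acceptance conditions hold for all $\alpha$ below a positive constant depending only on $L$ and $D$. So the tangential part of the accepted step is at least a constant times $\|p_k\|$.

For $\epsilon=10^{-3}$ and large $\kappa$, this excludes the second alternative in Remark 4.1. The method therefore fails, and (F) provides a single problem. $\square$

For suitable $D$, condition (5.1) includes the rules

$$\sigma_k=\max\{\mu_k,\ \xi\sigma_{k-1}+(1-\xi)\mu_k\},\qquad \mu_k=\|\lambda_k\|+1,$$

for every $\xi\in[0,1)$. The choice $\xi=\frac12$ is of Powell's type [15]. Taking $\xi$ close to 1 does not restore convergence.

The scope of the lower bounds should be kept in mind. They do not cover randomized methods, or methods that return to a stored point, such as the watchdog technique [6]. Nor do they cover full quasi-Newton steps whose cross terms violate M2. The failing runs may be unbounded, so they do not contradict theorems that assume bounded iterates. Finally, for arbitrary downhill steps our bounds agree in $\kappa$ but differ by a factor $\epsilon^{-1}$. For fixed $q$ they agree in both parameters when $\kappa^{1/2^{q+1}}\ge\epsilon^{-1}$.
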